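# Testing Against Independence over a Noisy Channel: The Error-Exponent at Zero Type I Error Is Uncomputable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sreekumar and Gündüz showed that one single-letter formula gives the optimal type II error-exponent for testing against independence (TAI) over a discrete memoryless channel (DMC), for every type I error constraint $\epsilon\in(0,1)$. We show that no computable characterization exists at the endpoint $\epsilon=0$. No algorithm, given a memoryless source and a DMC with rational probabilities on finite alphabets of arbitrary size, approximates this exponent to within one bit. This holds even when the observer's source is uniform and the channel multiplies its input by a random binary matrix known to the receiver. It follows that the trade-off between the two error-exponents is also uncomputable when the type I exponent is part of the input. The proof is a reduction from the undecidability theorem of Bowen, Chapman, Lubotzky and Vidick for finite actions of free groups.

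## I. Introduction

Distributed hypothesis testing under a communication constraint was introduced by Ahlswede and Csiszár [1]. An *observer* sees $U^n$, a *detector* sees $V^n$, and in TAI the two hypotheses are
$$H_0:(U^n,V^n)\sim\prod_{i=1}^nP_{UV},\qquad H_1:(U^n,V^n)\sim\prod_{i=1}^nP_U\times P_V .$$
We consider the noisy-channel version of [2], [3]. The observer maps $U^n$, possibly at random, to the input $X^n$ of a DMC $P_{Y|X}$ of capacity $C$. The detector decides from $(Y^n,V^n)$. Let $\alpha_n$ be the probability of rejecting $H_0$ when it is true, and $\beta_n$ the probability of accepting it when it is false. Alphabets are finite, logarithms are to base 2, and $[m]:=\{1,\dots,m\}$.

**Definition 1.** For $\epsilon\in[0,1]$, $\kappa(\epsilon)$ is the supremum of $\liminf_n-\frac1n\log\beta_n$ over all sequences of codes with $\alpha_n\le\epsilon$.

The strong converse of Sreekumar and Gündüz [3] states that
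$$\kappa(\epsilon)=\theta(P_{UV},C):=\max_{\substack{V-U-W\\ I(U;W)\le C}}I(V;W),\qquad\epsilon\in(0,1).\tag{1}$$
(For channels with zero entries, see Appendix B.) Since $|\mathcal W|\le|\mathcal U|+1$ suffices, $\theta$ can be computed to any accuracy. As $\kappa(1)=\infty$, the only value of Definition 1 left open is $\kappa(0)$.

Let $\beta_n^*$ be the least type II error probability among codes with $\alpha_n=0$. Repeating a code, and accepting only if every repetition accepts, gives
$$\kappa(0)=\sup_n\ -\tfrac1n\log\beta_n^*.\tag{2}$$
In this paper, we show that no algorithm evaluates (2). In particular, no formula that can be evaluated algorithmically for all finite alphabets, as (1) can, covers $\epsilon=0$.

Work related to (1) includes strong converses for multi-hop networks [4], subexponentially vanishing type I error over a noiseless link [5], bounds for exponentially vanishing type I error [6]–[8], stringent channel constraints [9], and testing against dependence [10]. Over a noiseless link, the endpoint $\epsilon=0$ is close to identification via compressed data [11]. For $U=V$, it is close to the zero-error average-list-size capacity [12].

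The nearest impossibility results known to us concern either channels with memory [13] or exact decision problems for network codes and entropy vectors [14]–[16]. Our result concerns approximation, for a memoryless system with one sender and one receiver.

We briefly describe the technique. When $\alpha_n=0$, the detector cannot disregard any channel realization, however rare. Over a channel with i.i.d. states, a good code must therefore perform well for every state sequence. Each constant state sequence imposes an entropy inequality on the codeword, and suitable inequalities force the codeword to describe a finite action of a free group.

The main obstacle comes from state sequences that mix different states. The action has no computable size bound, so it must be spread over many channel uses, and mixed sequences can spoil it. We compensate by adding redundantly coded *keys*. They give a surplus on mixed sequences, but the space they occupy cannot be diverted to help on constant ones.

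We next state the three lemmas used in the proof. Let $F$ be a finitely generated free group. A *finite action* is a right action $i\mapsto iw$ of $F$ on some $[m]$, that is, a choice of one permutation for each generator.

**Lemma 2** ([17], [18]). *No algorithm, given $F$, a finite set $B\subset F$, a function $\Phi:2^B\to\mathbb Q\cap[0,1]$ and a rational $\gamma>0$, computes to within $\gamma$ the supremum over finite actions of*
$$\frac1m\sum_{i=1}^m\Phi(\{w\in B:iw=i\}).\tag{3}$$

This is the undecidability of approximating the sofic value of a subgroup test, with the challenges of the test averaged into $\Phi$. By enlarging $B$, we assume that it contains the identity $1$, the generators, and all prefixes of its reduced words.

Below, $K$ ranges over the subsets of $B$ with $1\in K$ and $|K|\ge2$. Let $p_K$ be the fraction of points fixed by every word in $K$. By Möbius inversion, (3) is an affine function of $(p_K)$ with computable rational coefficients.

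The second lemma translates $(p_K)$ into an instance of the entropy characterization problem of [19].

**Definition 3.** Let $\mathbb F$ be a field whose size $q$ is a power of 2. A *probe system* consists of random matrices $\Theta_1,\dots,\Theta_J$ over $\mathbb F$ with $a$ columns, where $J\ge2$, and rationals $t_1,\dots,t_J\in[0,a]$. Each matrix takes finitely many values, with rational probabilities.

For finite-valued random variables $M$ and $Z=(Z_1,\dots,Z_m)\in(\mathbb F^a)^m$, put
$$h_k(Z|M):=\frac{H\big((\Theta_{k,i}Z_i)_{i\le m}\,\big|\,(\Theta_{k,i})_{i\le m},M\big)}{m\log q},$$
where the $\Theta_{k,i}$ are i.i.d. copies of $\Theta_k$, independent of $(M,Z)$. The pair $(M,Z)$ is an *$\eta$-solution* if
$$h_k(Z|M)\le t_k+\eta\quad(k<J),\qquad h_J(Z|M)\ge t_J-\eta .$$
A *linear solution* is a $0$-solution with $M$ constant and $Z$ uniform on a subspace.

**Lemma 4.** *Given $B$, rationals $x_K\in[0,1]$ and a rational $\gamma\in(0,1)$, one can compute a probe system and a rational $\eta\in(0,1)$ with the following properties.*

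*(a) If some finite action has $\max_K|p_K-x_K|\le\gamma$, then there is a linear solution.*

*(b) If there is an $\eta$-solution, then some finite action has $\max_K|p_K-x_K|\le2\gamma$.*

The proof is in Appendix A.

The third lemma provides a source whose components have prescribed values per bit. Fix positive integers $N_1,\dots,N_L$ and rationals $1\ge\lambda_1>\dots>\lambda_L>\lambda_{L+1}=0$. Let $U=(M_1,\dots,M_L)$, where the *levels* $M_l$ are independent and uniform on $\{0,1\}^{N_l}$.

Independently for each $l$, draw a uniform permutation $\Pi_l$ of $\{0,1\}^{N_l}$ and an integer $E_l\in\{0,\dots,N_l\}$ with $\mathbb P(E_l=e)\propto2^{-\lceil\lambda_le\rceil}$. Thus
$$\frac{2^{-\lambda_le}}{2(N_l+1)}\le\mathbb P(E_l=e)\le2^{-\lambda_le}.\tag{4}$$
For every $l$, let $V$ contain $\Pi_l$, $E_l$, and the string $\Pi_l(M_l)$ with its last $E_l$ bits deleted.

Write $\mathbf M_l$ for the $n$ samples of level $l$, and $\mathbf M_{\le l}:=(\mathbf M_1,\dots,\mathbf M_l)$. For $\mathcal L\subseteq\mathcal U^n$, define
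$$\nu(\mathcal L):=P_V^n\{v^n:P_{UV}^n(u^n,v^n)>0\text{ for some }u^n\in\mathcal L\}.$$
Let $\Gamma:=\sum_l\big(5+\log(N_l+1)\big)$.

**Lemma 5.** *(a) Suppose that, for each $l$, the projection of $\mathcal L$ on the first $l$ levels contains a fraction $2^{-I_l}$ of all possible values. Then*
$$-\log\nu(\mathcal L)\ge\sum_l(\lambda_l-\lambda_{l+1})I_l-n\Gamma .$$
*(b) For every distribution $\mu$ supported in $\mathcal L$,*
$$-\log\nu(\mathcal L)\le\sum_l\lambda_l\big(nN_l-H_\mu(\mathbf M_l|\mathbf M_{\le l-1})\big)+n\Gamma .$$

*Proof:* (a) Condition on all permutations and deletion counts, and let $e_l$ be the total number of bits deleted at level $l$. The retained bits are uniform. Hence the conditional probability $p$ of the event defining $\nu(\mathcal L)$ satisfies $p\le2^{e_1+\dots+e_l-I_l}$ for each $l$. Therefore
$$p\le p^{\lambda_1}=\prod_lp^{\lambda_l-\lambda_{l+1}}\le2^{\sum_l\lambda_le_l-\sum_l(\lambda_l-\lambda_{l+1})I_l}.$$
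Now use (4) and sum over the $\prod_l(N_l+1)^n$ choices of deletion counts.

(b) Draw $U^n\sim\mu$, and order its strings $M_{l,i}$ first by $l$ and then by $i$. For each string, put
$$\iota:=-\log\mu(M_{l,i}|\text{earlier strings}),\qquad\ell:=\min\{N_l,\lfloor\iota\rfloor\}.$$
Form $\tilde V^n$ with independent uniform permutations, retaining exactly $\ell$ bits of each permuted string. Then $\tilde V^n$ always lies in the event defining $\nu(\mathcal L)$. Consequently,
$$-\log\nu(\mathcal L)\le D(P_{\tilde V^n}\|P_V^n)=\sum_{l,i}\mathbb E\Big[\log\frac1{P_{E_l}(N_l-\ell)}+\ell\Big]-H(\text{retained strings}\,|\,\text{permutations}).$$

Fix the earlier source strings and the value of $M_{l,i}$. This value has conditional probability at most $2^{-\ell}$. Any other value yields the same retained string with probability at most $2^{-\ell}$ over the permutation. By Jensen's inequality, the retained string has entropy at least $\mathbb E\ell-1$, given the permutations and the earlier source strings. By the chain rule, the last entropy above is at least $\sum_{l,i}(\mathbb E\ell-1)$.

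Also, $\mathbb P(\iota>N_l+t)\le2^{-t}$, so $\mathbb E\ell\ge\mathbb E\iota-3$. By (4), each pair $(l,i)$ thus contributes at most $\lambda_l(N_l-\mathbb E\iota)+5+\log(N_l+1)$. Summing proves (b). ∎

## II. Main Result

**Theorem 6.** *No algorithm, given finite alphabets and rational $P_{UV}$ and $P_{Y|X}$, outputs a rational $\hat\kappa$ with $|\hat\kappa-\kappa(0)|\le1$. This remains true when $U$ is uniform and $Y=(\mathsf H,\mathsf HX)$, where $X$ is a binary vector and $\mathsf H$ is a random matrix over $\mathbb F_2$, independent of $X$.*

*Proof:* Given a probe system and a rational $\eta\in(0,1)$, we will compute a source, a channel and a rational $\kappa_*$ such that
$$\text{a linear solution exists}\ \Longrightarrow\ \kappa(0)\ge\kappa_*,\tag{5}$$
$$\kappa(0)\ge\kappa_*-2\ \Longrightarrow\ \text{an $\eta$-solution exists}.\tag{6}$$

**Constructing the source and the channel:**

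Set
$$\xi:=\frac\eta{450Ja},\qquad\delta:=\xi^J,\qquad\lambda:=\frac{\delta}{a^2\log q}.$$
Define weights $b_l:=\xi^{J-l}$ for $l\le J$ and $b_{J+1}:=1$, and let $\Lambda_l:=\sum_{k\ge l}b_k$. Then $\Lambda_J=2$, and for $l\le J$,
$$2\le\Lambda_l\le3,\qquad\sum_{k<l}b_k\le2\xi b_l,\qquad\delta\le\xi b_l.\tag{7}$$
Put $c_l:=16a$ for $l<J$ and $c_J:=17a$. Let $d$ be a positive integer, chosen below, and let $N:=d\log q$.

The source is that of Lemma 5 with $L=J+1$ and $\lambda_l=\lambda\Lambda_l$. Its sizes are $N_l=2c_lN$ for $l\le J$, and $N_{J+1}=aN$. We regard its levels as vectors over $\mathbb F$.

A channel input letter consists of *pieces* $X_{l,j}\in\mathbb F^{c_ld}$, for $l\in[J]$ and $j\in[4]$, and a *payload* in $(\mathbb F^a)^d$. At each use, the channel draws one of $5J$ states $\sigma$, independently of the input, and reveals it.

- In the *piece state* $(k,j)$, it also outputs $X_{k,j}$.
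- In the *probe state* $k\in[J]$, it also outputs all pieces $X_{l,j}$ with $l\le k$. In addition, it multiplies the $d$ payload vectors by independent copies of $\Theta_k$, and outputs the matrices and the products.

Since $q$ is a power of 2, this channel has the form stated in the theorem.

Let $r_k:=\mathbb E\operatorname{rank}\Theta_k$. Assign to the states the targets
$$\tau_{(k,j)}:=c_k\Lambda_k,\qquad\tau_k:=2\sum_{l\le k}c_l\Lambda_l+\begin{cases}2r_k-t_k,&k<J,\\ t_J,&k=J.\end{cases}$$
With $\tau_*:=\max_\sigma\tau_\sigma$, give state $\sigma$ the probability $Q(\sigma)\propto2^{-\lceil\lambda N(\tau_*-\tau_\sigma)\rceil}$. Then
$$\frac{2^{-\lambda N(\tau_*-\tau_\sigma)}}{10J}\le Q(\sigma)\le2^{-\lambda N(\tau_*-\tau_\sigma)}.\tag{8}$$
Since $\Gamma$ grows logarithmically in $d$, we can compute a $d$ for which
$$\frac{\Gamma+3+\log(10J)}{\lambda N}+\frac{24J}d\le\delta.\tag{9}$$
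Finally, set $\kappa_*:=\lambda N(\tau_*-2\delta)$.

For a code of length $n$, put $m:=nd$ and let $Z\in(\mathbb F^a)^m$ be the whole payload. For a fixed state sequence $\sigma^n$, define
$$\Psi(\sigma^n):=\frac1{nN}\sum_{l=1}^{J+1}b_l\,I(\mathbf M_{\le l};Y^n|\sigma^n),\qquad\bar\tau(\sigma^n):=\frac1n\sum_{i=1}^n\tau_{\sigma_i}.$$

**From a good code to an approximate solution:**

Suppose that $\kappa(0)\ge\kappa_*-2$. Then some code has $\alpha_n=0$ and $-\frac1n\log\beta_n\ge\kappa_*-3$.

Let $\mathcal L(y^n)$ be the support of the posterior of $U^n$ given $y^n$. The detector must accept every $v^n$ that is compatible with a member of this list, so $\beta_n\ge\mathbb E\,\nu(\mathcal L(Y^n))$. Restrict this expectation to the constant state sequence $(\sigma,\dots,\sigma)$. Jensen's inequality and Lemma 5(b), with $\mu$ the posterior, give
$$-\tfrac1n\log\beta_n\le-\log Q(\sigma)+\lambda N\,\Psi(\sigma,\dots,\sigma)+\Gamma.$$
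By (8) and (9),
$$\Psi(\sigma,\dots,\sigma)\ge\tau_\sigma-3\delta\qquad\text{for every }\sigma.\tag{10}$$

In the rest of this step, all entropies and mutual informations are divided by $nN=m\log q$.

First take $\sigma=(k,j)$. Each mutual information in $\Psi$ is at most $H(X_{k,j}^n)\le c_k$. So (10) gives
$$b_k\big(c_k-I(\mathbf M_{\le k};X_{k,j}^n)\big)\le3\delta+c_k\sum_{l<k}b_l .$$
By (7),
$$H(X_{k,j}^n|\mathbf M_{\le k})\le37a\xi.\tag{11}$$

Next take the probe state $k$. Replace the observed pieces, of which there are at most $4J$, by $\mathbf M_{\le k}$. By (11), this lowers $\Psi$ by at most $3\cdot4J\cdot37a\xi$. Hence
$$\Psi(k,\dots,k)\le444Ja\xi+2\sum_{l\le k}c_l\Lambda_l+\sum_{l>k}b_l\big(h_k(Z|\mathbf M_{\le k})-h_k(Z|\mathbf M_{\le l})\big).$$
We always have $0\le h_k\le r_k\le a$. For $k<J$, the last sum is therefore at most $2\xi a+2r_k-h_k(Z|\mathbf M_{\le J})$. For $k=J$, it is at most $h_J(Z|\mathbf M_{\le J})$. Comparing with (10), we get
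$$h_k(Z|\mathbf M_{\le J})\le t_k+449Ja\xi\quad(k<J),\qquad h_J(Z|\mathbf M_{\le J})\ge t_J-449Ja\xi.$$
Thus $(\mathbf M_{\le J},Z)$ is an $\eta$-solution, which proves (6).

**From a linear solution to a code:**

Let $n$ be the length of a linear solution. The direct sum of $d$ copies of it is a linear solution $\mathcal C\subseteq(\mathbb F^a)^m$.

For $l<J$, call $\mathbf M_l$ the $l$th *key*. Split $\mathbf M_J$ into a $J$th key of $32am$ field symbols and a *mask* of $2am$ symbols. Let $Z$ be the sum of the first half of the mask and the image of $\mathbf M_{J+1}$ under a linear surjection $\mathbb F^{am}\to\mathcal C$.

Encode key $l$ linearly into $4n$ segments of $16ad$ symbols, and place one segment in each level-$l$ piece of each channel use. Encode the mask linearly into $4n$ segments of $ad$ symbols, which fill the rest of the level-$J$ pieces. Each of these messages is as long as $2n$ of its segments. We choose each encoding so that any $x$ segments have rank at least
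$$\min\{x,2n\}\cdot(\text{segment length})-6n.\tag{12}$$

Such encodings exist. A uniformly random matrix has, on its shorter side, a kernel of expected size at most 2. Its rank therefore falls short of full by $6n$ or more with probability at most $2q^{-6n}$. There are only $2^{4n}$ sets of segments, so the union bound applies.

The detector accepts exactly when $V^n$ is compatible with a member of $\mathcal L(Y^n)$. Thus $\alpha_n=0$ and $\beta_n=\mathbb E\,\nu(\mathcal L(Y^n))$.

**Controlling mixed state sequences:**

We claim that this code satisfies
$$\Psi(\sigma^n)\ge\bar\tau(\sigma^n)-24J/d\qquad\text{for every }\sigma^n.\tag{13}$$
The keys are independent of each other and of the pair (mask, $\mathbf M_{J+1}$), and they are encoded separately. So $\Psi=\Psi'+\Psi''$, where $\Psi'$ comes from the key segments, and $\Psi''$ from the mask segments and the payload. Likewise write $\tau=\tau'+\tau''$, where
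$$\tau'_{(k,j)}:=16a\Lambda_k,\qquad\tau'_k:=32a\sum_{l\le k}\Lambda_l .$$

Let $\pi_l$ be the fraction of channel uses in probe states $k\ge l$. Let $\rho_l\le1-\pi_l$ be the fraction in the piece states $(l,\cdot)$. Put $\zeta:=\max_l\min\{\pi_l,1-\pi_l\}$. The detector receives $n(4\pi_l+\rho_l)$ segments of key $l$. By (12) and (7),
$$\begin{aligned}\Psi'-\bar\tau'&\ge16a\sum_{l\le J}\Lambda_l\big(\min\{4\pi_l+\rho_l,2\}-2\pi_l-\rho_l\big)-18J/d\\&\ge16a\sum_{l\le J}\Lambda_l\min\{\pi_l,1-\pi_l\}-18J/d\ \ge\ 32a\zeta-18J/d .\end{aligned}\tag{14}$$

Only the terms $l=J$ and $l=J+1$, each of weight 1, contribute to $\Psi''$. We have $\Psi''\ge\bar\tau''-12/d$ for each of the following three kinds of sequences.

1. *Only piece states occur.* Here $\bar\tau''=2a\rho_J$, and (12) gives $\Psi''\ge2(a\rho_J-6/d)$.
2. *The state is always $k<J$.* Here $Z$ is uniform, and given the mask it is uniform on a coset of $\mathcal C$. The two terms of $\Psi''$ are therefore at least $r_k-t_k$ and $r_k$, and $\bar\tau''=2r_k-t_k$.
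3. *The state is always $J$.* Here $\bar\tau''=4a+t_J$. If the mask were known, the two terms would be at least $2a$ and $2a+t_J$. By (12), the mask is known up to $6n$ symbols.

Every sequence can be turned into one of these by changing at most $2\zeta n$ states. If $\pi_1\le1/2$, the probe states occupy a fraction $\pi_1\le\zeta$. Otherwise, take the largest $k$ with $\pi_k>1/2$. State $k$ then occupies a fraction $\pi_k-\pi_{k+1}\ge1-2\zeta$, where $\pi_{J+1}=0$.

One channel use reveals at most $5ad$ symbols of mask segments and payload. So changing one state alters $\Psi''$ by at most $10a/n$. It alters $\bar\tau''$ by at most $6a/n$, because $-a\le\tau''\le5a$. Hence every sequence satisfies
$$\Psi''-\bar\tau''\ge-32a\zeta-12/d .$$
Adding (14) proves (13).

**Bounding the type II error probability:**

Fix $\sigma^n$ and the probe matrices. The output is then a linear function of the uniform $U^n$, so $\mathcal L(Y^n)$ is an affine subspace. The quantity $I_l$ of Lemma 5(a) equals the mutual information between $\mathbf M_{\le l}$ and $Y^n$ for these states and matrices.

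As a function of the at most $m$ independent matrices, $\sum_lb_lI_l$ has mean $nN\Psi(\sigma^n)$. It changes by at most $3a\log q$ when one matrix changes. A function $f$ of $m$ independent variables with differences bounded by $c$ satisfies $\mathbb Ee^{t(f-\mathbb Ef)}\le e^{t^2mc^2/8}$ for all real $t$ [20]. Therefore
$$\log\mathbb E\big[2^{-\lambda\sum_lb_lI_l}\,\big|\,\sigma^n\big]\le-\lambda nN\Psi(\sigma^n)+\lambda^2a^2m\log^2q=-\lambda nN\big(\Psi(\sigma^n)-\delta\big).$$
Combining this with Lemma 5(a), (8) and (13), and summing over the $(5J)^n$ state sequences, gives
$$\beta_n\le2^{n\Gamma}(5J)^n\,2^{-\lambda nN(\tau_*-\delta-24J/d)}\le2^{-n\kappa_*}.$$
The last step uses (9). By (2), this proves (5).

**Applying Lemmas 2 and 4:**

Suppose that the algorithm in the statement exists. Given $B$ and $\gamma$, take a finite rational $\gamma$-net, in the maximum norm, of the vectors $(x_K)$ with entries in $[0,1]$. For each point of the net, build the probe system of Lemma 4 and then the source and channel above. Keep the point if $\hat\kappa\ge\kappa_*-1$.

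By (5) and Lemma 4(a), the vector $(p_K)$ of every finite action is within $\gamma$ of a kept point. By (6) and Lemma 4(b), every kept point is within $2\gamma$ of such a vector. Maximizing the affine function (3) over the kept points therefore approximates its supremum to within a computable multiple of $\gamma$. This contradicts Lemma 2. ∎

**Corollary 7.** *For rational sources and channels on arbitrary finite alphabets, the following hold.*

*(a) No algorithm outputs a block length at which some code with $\alpha_n=0$ has $-\frac1n\log\beta_n\ge\kappa(0)-1$.*

*(b) No algorithm, given also a rational $E>0$, approximates to within one bit the optimal type II exponent under the constraint $\alpha_n\le2^{-nE}$.*

*Proof:* A randomized code is a mixture of deterministic codes, and its error probabilities are the corresponding averages. Hence $\beta_n^*$ is computable by exhaustive search, and (a) follows from (2) and Theorem 6.

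For (b), let $p$ be the product of the least positive entries of $P_{UV}$ and $P_{Y|X}$, and take $E>\log(1/p)$. By Markov's inequality, every code has a deterministic component whose two error probabilities are at most three times as large. A deterministic code has either $\alpha_n=0$ or $\alpha_n\ge p^n$. For large $n$, the component thus has $\alpha_n=0$, so the exponent in (b) equals $\kappa(0)$. ∎

## III. Conclusion

The interval $(0,1)$ in the theorem of [3] cannot be enlarged to include $0$, even if its formula is replaced by any other computable one. Corollary 7(b) also shows that no computable inner bound on the trade-off studied in [8] can be tight for all TAI instances and all type I exponents.

Our examples have unbounded alphabets, and the type I exponent used in the corollary grows with the instance. We have not settled computability for alphabets of a fixed size, or for a fixed positive type I exponent.

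## Appendix A: Proof of Lemma 4

The collision estimate below is the one behind the leftover hash lemma [21], and the Fourier step is Håstad's three-query test [22]. Encodings of group relations by entropy constraints appear in [14]–[16]. Here the random probes also force the group elements to act by permuting coordinates.

**The probe system:**

Let $q:=2^{\lceil1/\eta\rceil}$, with $\eta$ chosen at the end. Let $a:=|B|^2$, and regard each $Z_i$ as a $B\times B$ matrix. Write $Z^{v,w}\in\mathbb F^m$ for the sequence of $(v,w)$ entries, and $Z^v:=(Z^{v,w})_{w\in B}$ for row $v$. Fix two distinct rows, and call them $A=(A^w)_w$ and $G=(G^w)_w$.

For $S\subseteq[m]$, the symbol $A^w_S$ denotes the pair $(S,(A_i^w)_{i\in S})$, and similarly for other sequences. An *edge* is a pair $(w,s)$, with $s$ a generator, such that $w,ws\in B$. The edges connect $B$, because $B$ is closed under prefixes.

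Write $h$ for entropy conditional on $M$, divided by $m\log q$. The constraints are as follows.

**(P1)** $h(Z^v)\le1$ for every $v$, and $h(\sum_vZ^v)\le1$.

**(P2)** For every edge $(w,s)$,
$$h\big(A^w_S,\,G^1_S,\,A^{ws}+\phi G^s\,\big|\,S,\phi\big)\le3/2 .$$
Here $S$ is a uniform subset of $[m]$, $\phi$ is uniform on $\mathbb F^m$, and the product is coordinatewise.

**(P3)** For every $K$ and both signs,
$$h\big((A^w_{S_w})_{w\in K}\,\big|\,(S_w)_{w\in K}\big)\le1-2^{-|K|}(1\pm x_K-\gamma).$$
Here, independently for each $i$, the set $\{w\in K:i\in S_w\}$ is uniform among the subsets of $K$ of even size (sign $+$) or of odd size (sign $-$).

**(P4)** $h\big((Z^{v,v})_{v\in B}\big)\ge|B|$.

The random sets and $\phi$ are independent of $(M,Z)$, and $\phi$ is independent of $S$. Each left side has the form required in Definition 3, and (P4) is the only lower bound.

For any action on $[m]$, the sets in (P3) satisfy
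$$\frac1m\,\mathbb E\Big|\bigcup_{w\in K}S_ww^{-1}\Big|=1-2^{-|K|}(1\pm p_K).\tag{15}$$
Indeed, $i$ is outside the union exactly when $iw\notin S_w$ for all $w\in K$. If the points $iw$ are not all equal, these $|K|$ events are independent and each has probability $1/2$. If they are all equal, then $K$ fixes $i$, and the joint probability is $2^{-|K|}(1\pm1)$.

**Proof of (a):**

Given the action, let $Z_i^{v,w}:=z^v_{iw^{-1}}$, where the $z^v_i$ are i.i.d. and uniform on $\mathbb F$. Then $Z$ is uniform on a subspace, and (P1) and (P4) hold with equality.

We have $A^{ws}_{is}=A^w_i$ and $G^s_{is}=G^1_i$. So the observation in (P2) has rank $2|S|+(m-|S|)$, whose mean is $3m/2$. Finally, (P3) follows from (15).

**Proof of (b):**

Fix an $\eta$-solution $\omega=(M,Z)$. The constants in $O(\eta)$ below are computable functions of $|B|$, and do not depend on $q$ or $m$. For a random set $T\subseteq[m]$, put $\|T\|:=\mathbb E|T|/m$. Note that $h(T)\le\eta$, even if $T$ depends on $\omega$. Write $R\approx R'$ if $h(R|R')+h(R'|R)=O(\eta)$.

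*Step 1: every entry is almost uniform.* Let $Z^{-v}$ denote the rows other than $v$, and let $\bar Z:=\sum_vZ^v$, with entries $\bar Z^w$. By (P1) and (P4),
$$h(\bar Z^v|Z^{-v})=h(Z^{v,v}|Z^{-v})\ge1-O(\eta).$$
Since $h(\bar Z)\le1+\eta$, it follows that $\bar Z^w\approx\bar Z$ for every $w$. Consequently, for all $v$ and $w$,
$$h(Z^{v,w}|Z^{-v})=h(\bar Z^w|Z^{-v})\ge h(\bar Z^v|Z^{-v})-O(\eta)\ge1-O(\eta).\tag{16}$$
In particular, the normalized mutual information between $A$ and $G$, given $M$, is $O(\eta)$.

For an arbitrary random set $T$, we have $h(Z^{v,w}_T)\le\|T\|+\eta$. Applying this also to the complement of $T$, and using (16), gives
$$h(Z_T^{v,w})=\|T\|+O(\eta),\qquad h(A^w_T,G^{w'}_T)=2\|T\|+O(\eta).\tag{17}$$
The second identity is proved in the same way as the first. Applying (17) to $T$, $T'$ and $T\cup T'$ yields
$$h(Z_T^{v,w}|Z_{T'}^{v,w})+h(Z_{T'}^{v,w}|Z_T^{v,w})=\|T\triangle T'\|+O(\eta).\tag{18}$$

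*Step 2: coordinate sets determine coordinate sets.* Call a random set *fair* if it is uniform and independent of $\omega$. Fix an edge $(w,s)$ and a fair $S$, and put $R:=(A^w_S,G^1_S)$. By (17), $h(R)=1+O(\eta)$. So (P2) gives
$$h(A^{ws}+\phi G^s|R,\phi)\le\tfrac12+O(\eta).\tag{19}$$

For each fixed $T\subseteq[m]$, let $P_T$ be the conditional probability, given $(M,R)$, of the realized value of $(A^{ws}_T,G^s_T)$. Two distinct pairs $(x,y)\in\mathbb F^2$ give the same value of $x+\phi_iy$ with probability at most $1/q$. Group the possible values of $(A^{ws},G^s)$ by the set of coordinates on which they agree with the realized value. This shows that the conditional probability of the realized $A^{ws}+\phi G^s$, averaged over $\phi$, is at most
$$\sum_TP_T\,q^{|T|-m}\le2^m\max_TP_T\,q^{|T|-m}.$$

Let $T=T_{w,s}(\omega,S)$ attain this maximum, and put $R':=(A^{ws}_T,G^s_T)$. Given $(M,R)$, the numbers $2^{-m}P_T$ define a probability distribution on pairs consisting of a set and values on that set. Hence
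$$h(R'|R)\le\frac{\mathbb E[-\log P_T]}{m\log q}+\eta .$$
Jensen's inequality and (19) now give
$$h(R'|R)\le\|T\|-\tfrac12+O(\eta).$$
On the other hand, (17) gives $h(R'|R)\ge\max\{0,\,2\|T\|-1-O(\eta)\}$. Therefore $\|T\|=\frac12+O(\eta)$ and $h(R'|R)=O(\eta)$.

The mutual information between $(A,S,T)$ and $G$ is $O(\eta)$, so
$$h(A_T^{ws}|A^w_S)\le h(A_T^{ws}|A^w_S,G)+O(\eta)=O(\eta).$$
Both $A_T^{ws}$ and $A^w_S$ have entropy $\frac12+O(\eta)$. The same argument applies with the rows exchanged, and thus
$$A_T^{ws}\approx A_S^w,\qquad G_T^s\approx G_S^1.\tag{20}$$
The second relation holds for the edge $(1,s)$ as well. By (18),
$$\|T_{w,s}(\omega,S)\triangle T_{1,s}(\omega,S)\|=O(\eta).\tag{21}$$

*Step 3: these maps come from permutations.* Fix $s$, and abbreviate $T(S):=T_{1,s}(\omega,S)$. Let $S_1,S_2,S_3$ each be fair, with an otherwise arbitrary joint distribution with $\omega$. By (17) and (20), for every $I\subseteq[3]$,
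$$\Big\|\bigcup_{j\in I}T(S_j)\Big\|=\Big\|\bigcup_{j\in I}S_j\Big\|+O(\eta).$$
Let $i$ be uniform on $[m]$ and independent of everything else. By inclusion–exclusion,
$$\text{the laws of }(\mathbb 1\{i\in T(S_j)\})_{j\le3}\text{ and }(\mathbb 1\{i\in S_j\})_{j\le3}\text{ differ by }O(\eta).\tag{22}$$

For fixed $(\omega,i)$, let $f(S):=(-1)^{\mathbb 1\{i\in T(S)\}}$. Its Fourier coefficients are $\hat f(I):=\mathbb E_S[f(S)(-1)^{|I\cap S|}]$, for $I\subseteq[m]$.

Take $S_1,S_2,S'$ and $\omega$ independent, where $S'$ contains each point independently with probability $1/4$. Put $S_3:=S_1\triangle S_2\triangle S'$. Applying (22) to $f(S_1)f(S_2)$ and to $f(S_1)f(S_2)f(S_3)$ gives
$$\mathbb E\,\hat f(\emptyset)^2=O(\eta),\qquad\mathbb E\sum_I2^{-|I|}\hat f(I)^3=\tfrac12+O(\eta).$$
Let $\mu:=\max_k\hat f(\{k\})$, attained at $k=\psi_\omega(i)$. By Parseval's identity, the terms with $I\ne\emptyset$ sum to at most $\frac12\max\{\mu,\frac12\}$. Hence $\mathbb E\max\{\mu,\frac12\}\ge1-O(\eta)$.

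Since $1-\mu\le4(1-\max\{\mu,\frac12\})$, every fair $S$ satisfies
$$\|T(S)\triangle\psi_\omega^{-1}(S)\|=\tfrac12\,\mathbb E(1-\mu)=O(\eta).\tag{23}$$

Let $D_\omega$ be the complement of the image of $\psi_\omega$. Now take $S_2:=S_1\triangle D_\omega$, which is fair and has the same preimage under $\psi_\omega$ as $S_1$. By (23), $\|T(S_1)\triangle T(S_2)\|=O(\eta)$. So (22) gives $\|D_\omega\|=O(\eta)$.

Changing $\psi_\omega$ at $|D_\omega|$ points turns it into a permutation and preserves the bound $O(\eta)$ in (23). Let $s$ act by the inverse of this permutation. Doing this for every generator defines a finite action for each value of $\omega$. By (18), (20), (21) and (23),
$$A^{ws}_{Ss}\approx A^w_S\qquad\text{for every edge }(w,s)\text{ and every fair }S.\tag{24}$$

*Step 4: counting fixed points.* The action depends only on $\omega$, so $Sw$ is fair whenever $S$ is. Chaining (24) along the edges, in either direction, gives $A^w_S\approx A^1_{Sw^{-1}}$ for every $w\in B$ and every fair $S$.

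Each $S_w$ in (P3) is fair. By (17) and (15), the left side of (P3) therefore equals
$$1-2^{-|K|}\big(1\pm\mathbb E\,p_K(\omega)\big)+O(\eta).$$
The two signs together give $|\mathbb E\,p_K(\omega)-x_K|\le\gamma+O(\eta)$. Choose $\eta$ so that this error term is at most $\gamma/2$.

Finally, take a disjoint union of these actions, with multiplicities approximately proportional to the probabilities of $\omega$. It is a finite action with $\max_K|p_K-x_K|\le2\gamma$. ∎

## Appendix B: Formula (1) for Channels with Zeros

Inequality (12) of [3] requires positive transition probabilities, whereas our channels have zeros. Theorem 6 does not use (1). For completeness, we record a standard simulation argument showing that (1) holds for every DMC. Achievability is proved in [2].

Let $P_Y^*$ be the capacity-achieving output distribution, and fix $\delta>0$. Call $y^n$ *good* for $x^n$ if
$$P^n_{Y|X}(y^n|x^n)\le2^{n(C+\delta)}P_Y^{*n}(y^n).$$
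By Chebyshev's inequality, the output is good with probability $1-o(1)$, uniformly in $x^n$. Rejection sampling from a shared list of $\lceil2^{n(C+2\delta)}\rceil$ independent $P_Y^{*n}$-samples produces the channel output conditioned on being good. It fails with probability $o(1)$.

The observer sends the selected index over a noiseless link, and the detector rejects on failure. The error probabilities are at most $\epsilon+o(1)$ and $2\beta_n$. For large $n$, Markov's inequality lets us fix all the randomness with error probabilities at most $(1+\epsilon)/2$ and $2n\beta_n$.

After null letters are deleted, $P_U\times P_V$ is positive. The noiseless strong converse of [1] then gives $\kappa(\epsilon)\le\theta(P_{UV},C+3\delta)$. Letting $\delta\to0$ proves (1).
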